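# How Much Does a Recurrent Kernel Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with $d$ units and a linear output layer can recall at most $d$ past inputs. The GP-LSTM replaces this layer with a Gaussian process, to which the bound does not apply. We determine how much memory is gained when the model is trained on $N$ steps of a random binary signal. For an LSTM with generic constant gates, the answer depends on the *product of the forget gates*. If the product is below $1/2$, the memory capacity is $(1+o(1))\log_2 N$, whatever the number of cells. If it is above $1/2$, the capacity is $o(\log N)$, and for almost all such gates it stays bounded as $N\to\infty$. There are arithmetic exceptions: one gate equal to the reciprocal of the golden ratio restores memory of order $\log N$. No embedding of fixed dimension achieves more than this order. The main ingredient is a decoding theorem for overlapping self-affine Bernoulli convolutions.

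## 1 Introduction

Sequential models are useful to the extent that they retain the past. Al-Shedivat et al. (2017) introduced the GP-LSTM, which embeds a window of inputs with a long short-term memory network (LSTM) and regresses on the embedding with a Gaussian process (GP). They interpret it as a recurrent network with infinitely many hidden units. These extra units, however, see the past only through the embedding. In the authors' scalability study, 128 time steps pass through two coordinates.

It is natural to ask whether the GP layer lets the network remember more, and there are reasons to expect either answer. A real number can hold any number of bits, and a GP is a universal approximator. On the other hand, new inputs may overwrite old ones, and the GP must learn its decoder from finite data.

In this paper, we answer the question for binary inputs and LSTM cells with constant gates. Memory has a sharp threshold where the forget gates multiply to $1/2$. Below the threshold, each doubling of the training set adds, asymptotically, one step of nearly perfect recall. Above it, for almost all gates, no readout can prevent exponential forgetting. Thus it is the cells with *shorter* time constants whose memory grows with the data.

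The following sections define the problem, review related work, and state the results. Formal statements and proofs are in the appendices.

## 2 Background

Let $(x^t)_{t\in\mathbb Z}$ be independent uniform signs. A window of length $L$ is written $X=(X_0,\dots,X_{L-1})$, where $X_k=x^{t-k}$ is the input at lag $k$. The training set consists of the overlapping windows at times $t=1,\dots,N$. Test windows are independent of it. Logarithms are natural unless a base is shown.

**Recurrent kernels.** An embedding $\phi:\{\pm1\}^L\to\mathbb R^d$ is composed with the Gaussian ARD kernel
$$K(h,h')=\exp\Big(-\sum_{i=1}^d\frac{(h_i-h_i')^2}{2\ell_i^2}\Big).$$
Given training embeddings $h_t$, targets $y$, Gram matrix $G$ and noise variance $\sigma^2$, the posterior mean is
$$f=\sum_{t=1}^N\alpha_tK(\cdot,h_t),\qquad \alpha=(G+\sigma^2I)^{-1}y.$$
A kernel amplitude can be absorbed into $\sigma^2$.

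**LSTM with constant gates.** If the gates depend only on their biases, and the cell input has no bias or recurrent weights, the LSTM update on binary inputs becomes
$$c^t=\lambda\odot c^{t-1}+w\,x^t,\qquad h^t=o\odot\tanh(c^t).$$
We take distinct forget gates $\lambda_1,\dots,\lambda_d\in(0,1)$ and nonzero $w_i,o_i$. Starting from a zero state gives the embedding
$$\phi_\lambda(X)=\psi\Big(\sum_{k<L}X_kv_k\Big),\qquad v_k=(\lambda_1^k,\dots,\lambda_d^k),\qquad \psi(s)_i=o_i\tanh(w_is_i).$$

**Memory capacity.** For each lag $k<L$, let $f_k$ be the posterior mean trained to predict $X_k$. As in the GP-LSTM, the outputs have separate GPs on a shared embedding. Adapting Jaeger (2002), we set
$$r_k=\Big(1-\mathbb E\big[(X_k-f_k(\phi(X)))^2\mid\text{data}\big]\Big)_+,\qquad \mathrm{MC}_N(\phi)=\sup\ \mathbb E\sum_{k<L}r_k .$$
The supremum is over all rules for choosing the hyperparameters $\ell_{k,i},\sigma_k$ from the data, including maximization of the marginal likelihood. We require only a noise floor, $\sigma_k^2\ge N^{-a}$ for an arbitrary fixed $a\ge0$. Unless stated otherwise, $d$ is fixed and
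$$L/\log N\to\infty,\qquad L=N^{o(1)}.\tag{1}$$

**Bernoulli convolutions.** The law $\mu$ of $S=\sum_{k\ge0}X_kv_k$ is the Bernoulli convolution with parameter $\lambda$. We call the gates *generic* if there is $c>0$ such that $|P(\lambda_i)|\ge c^n$ for all $i$, all $n$, and all nonzero polynomials $P$ of degree less than $n$ with coefficients in $\{0,\pm1,\pm2\}$. Almost all gate vectors are generic. So are all vectors of distinct rationals other than $1/2$ (Lemma 1).

## 3 Related work

Jaeger (2002) bounded the memory capacity of a linear readout by the state dimension. Dambre et al. (2012) and Gonon et al. (2020) extended this bound to general dynamical systems and nonlinear recurrences. These results count the features that enter the readout. A GP has $N$ of them, so under (1) the resulting bound is vacuous. Kubota et al. (2024) observed experimentally that nonlinear readouts recover memory which linear ones miss. Orvieto et al. (2024) proved lossless recall for diagonal linear recurrences whose width is at least the dimension of the input space. They leave finite alphabets aside.

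The idea that recurrent states encode discrete histories as fractals is old (Siegelmann and Sontag, 1995; Tiňo et al., 2004), and Mayer and Obst (2022) relate fractal dimension to reservoir memory. One cell with $\lambda\le1/2$ determines its whole binary past, which underlies the non-mixing process of Andrews (1984). With several cells or a larger gate, the sets of states produced by different recent histories can overlap, and this argument is no longer available.

For overlapping systems, we rely on the entropy theory of Hochman (2014), as extended to diagonal systems by Rapaport (2023); see also Rapaport and Ren (2024). Dimension results control *how many* histories are compatible with a state (see Simon and Xiao, 2026). They do not show that these histories agree at a given lag, which is what recall requires. Lemma 3 supplies this step. Our proof of exponential forgetting adapts the convolution method of Shmerkin (2014) and Shmerkin and Solomyak (2016). Rapaport (2023, Remark 1.10) suggested that method for proving absolute continuity of the same measures.

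## 4 Memory of recurrent kernels

We begin with a limit that holds for every architecture, including embeddings learned from the data.

**Proposition 1.** *Every embedding into $\mathbb R^d$ satisfies $\mathrm{MC}_N\le(2d+o(1))\log N$.*

The infinitely many hidden units therefore contribute at most a logarithmic factor. Whether memory grows at all depends on the recurrence.

### 4.1 The threshold

**Theorem 1 (informal).** *For generic gates,*
$$\lim_{N\to\infty}\frac{\mathrm{MC}_N(\phi_\lambda)}{\log_2N}=\begin{cases}1&\text{if }\lambda_1\cdots\lambda_d<1/2,\\[2pt]0&\text{if }\lambda_1\cdots\lambda_d>1/2.\end{cases}$$
*For almost all gates in the second case, $\mathrm{MC}_N(\phi_\lambda)$ is bounded.*

**Why one half?** Each step doubles the number of histories and contracts volume by $\lambda_1\cdots\lambda_d$. Above the threshold there is too little room to keep histories apart. Even with every $q$-th input removed, for large $q$, the remaining inputs fill the state space and mask the removed ones.

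**Why is counting not enough?** Below the threshold, the state at a suitable precision leaves only $o(n)$ entropy in the last $n$ inputs. But two candidate histories could disagree at a constant fraction of lags. We show that their difference would then have positive entropy, while being nearly independent of the next block of inputs. Adding this difference to one state would increase its entropy. That is impossible, because the sum is the other state, which has the same law.

### 4.2 Exceptional gates

Genericity cannot be dropped above the threshold.

**Theorem 2 (informal).** *Whenever $\dim\mu<d$, the capacity is $\Theta(\log N)$. This includes all distinct gates with product below $1/2$. It also includes every gate vector that contains the reciprocal of a Pisot number in $(1,2)$.*

A Pisot number is a real algebraic integer greater than one whose other conjugates lie inside the unit circle. The golden ratio is an example.

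### 4.3 The time horizon

Al-Shedivat et al. (2017) suggest learning the horizon $L$. Our results show that its choice can determine the order of the capacity.

**Proposition 2.** *For generic gates, fixed $\varepsilon\in(0,1)$, and $L=\lfloor(1-\varepsilon)\log_2N\rfloor$, we have $\mathrm{MC}_N(\phi_\lambda)=(1-o(1))L$.*

For almost all gates above the threshold, lengthening the window from this value to $\log^2N$ therefore *reduces* the capacity from order $\log N$ to $O(1)$.

## 5 Examples

The table applies the theorems under (1). With a linear readout, each network has capacity at most its number of cells.

| Forget gates | Product | Capacity with a GP layer |
|---|---|---|
| $0.4$ | $0.4$ | $(1+o(1))\log_2N$ |
| $0.618$ | $0.618$ | $o(\log N)$ |
| $(\sqrt5-1)/2$ | $0.6180\ldots$ | $\Theta(\log N)$ |
| $0.8,\ 0.7$ | $0.56$ | $o(\log N)$ |
| $0.8,\ 0.6$ | $0.48$ | $(1+o(1))\log_2N$ |

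In the last row, each cell alone has capacity $o(\log N)$. The logarithmic memory belongs to the pair.

## 6 Discussion

A GP layer can give a fixed recurrent network unbounded memory, at a cost in data that is exponential in the amount remembered. For generic constant gates, logarithmic growth occurs when the recurrence contracts volume faster than the input supplies entropy, and fails when it contracts more slowly.

The results are asymptotic and concern exact GP inference. The upper bounds cover every admissible choice of hyperparameters. The lower bounds use specified ones, and we do not show that the marginal likelihood selects them. We also leave open the critical product $1/2$, non-generic gates of full dimension, and the threshold for input-dependent gates.

## Appendix A. Notation and cited results

Write $\Lambda=\operatorname{diag}(\lambda)$, $\chi_i=-\log\lambda_i$, $\chi_J=\sum_{i\in J}\chi_i$, and $\chi=\sum_i\chi_i$. The threshold is $\chi=\log2$. Let $\pi_J$ be the projection onto the coordinates in $J$. Extend $X$ to an infinite sequence, and put
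$$S(A)=\sum_{k\in A}X_kv_k,\qquad S_{<n}=\sum_{k<n}X_kv_k,\qquad T_k=\sum_{j\ge0}X_{k+j}v_j .$$
Constants may depend on the network and on $a$.

Let $[z]_n=\lfloor\Lambda^{-n}z\rfloor$ and $H_n(Z)=H([Z]_n)$. The level sets of $[\cdot]_n$ are the *boxes of level $n$*. Translating $Z$ by a constant, or perturbing it by $\Lambda^nO(1)$, leaves $O(1)$ choices for the new box given the old one. It therefore changes $H_n$ by $O(1)$. The variable $[S(A)]_n$ takes $O(\min\{e^{\chi n},2^{|A\cap[0,n)|}\})$ values.

For a uniform sign $\xi$, let $\rho(\xi\mid Y)=\mathbb E\big[\mathbb E[\xi\mid Y]^2\big]$. The least squared error in predicting $\xi$ from $Y$ is $1-\rho(\xi\mid Y)$. Standard bounds on binary entropy, together with independence of the inputs, give
$$I(X_k;Y)\le\rho(X_k\mid Y)\le2I(X_k;Y),\qquad \sum_{k\in A}I(X_k;Y)\le I(X_A;Y).\tag{2}$$
Finally, let $Y_n=\Lambda^{-n}S+U$, where $U$ is independent of $X$ and uniform on $[0,1]^d$.

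We use the following results. The measures in Facts 1 and 2 are exact dimensional, so their dimension equals their entropy dimension.

**Fact 1** (Rapaport, 2023, Theorem 1.7). *Consider the equal-weight self-affine measure of maps $z\mapsto\Gamma z+a_s$, $1\le s\le p$, where $\Gamma=\operatorname{diag}(e^{-\gamma_i})$ and $0<\gamma_1<\dots<\gamma_d$. Suppose that, in each coordinate, the translations of distinct $n$-fold compositions are at least $c^n$ apart. If $\sum_i\gamma_i\le\log p$, the dimension is $d$. Otherwise it is $j-1+(\log p-\sum_{i<j}\gamma_i)/\gamma_j$, where $j$ is least with $\sum_{i\le j}\gamma_i\ge\log p$.*

**Fact 2** (Rapaport, 2023, equation (1.5) and Theorem 1.12; no separation is assumed). *Suppose $\dim\mu<d$ and $\dim\pi_J\mu=|J|$ for all proper subsets $J$. Then $H_n(S)/n$ has a limit $\kappa$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large $n$. If $Z$ is independent of $S$, has support of diameter at most $1/\varepsilon$, and satisfies $H_n(Z)>\varepsilon n$, then $H_n(S+Z)>(\kappa+\delta)n$.*

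**Fact 3** (Solomyak, 2021, Theorem 1.2). *For almost every diagonal contraction $\Gamma$, every such self-affine measure whose support lies in no hyperplane has Fourier transform $O(|\xi|^{-\alpha})$ for some $\alpha>0$.*

**Fact 4** (Marton, 1986). *A law on $\{\pm1\}^M$ with relative entropy $D$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{MD/2}$.*

**Fact 5** (Warren, 1968; Pollack and Roy, 1993). *Any $s$ polynomials of degree at most $D$ on $\mathbb R^d$ have at most $(CsD)^d$ sign vectors in $\{-,0,+\}^s$.*

**Lemma 1.** *Almost all gate vectors are generic, as are all vectors of distinct rationals in $(0,1)\setminus\{1/2\}$.*

*Proof.* A rational $p/q\in(0,1)\setminus\{1/2\}$ is not a root of an admissible $P$, by the rational root theorem. Hence $|P(p/q)|\ge q^{-n}$.

For the first claim, fix a compact interval in $(0,1)$. After dividing $P$ by a power of the variable, we may assume $|P(0)|\ge1$. By Jensen's formula, $P$ has at most $b=O(1)$ zeros $z_j$ in a fixed disc about $0$ of radius less than one that contains the interval in its interior. Removing these zeros and applying Harnack's inequality gives $|P(t)|\ge c'\prod_j|t-z_j|$ on the interval. Thus $\{|P|<\eta^n\}$ has measure $O(\eta^{n/b})$. There are at most $5^n$ polynomials, so the Borel–Cantelli lemma applies for small $\eta$. Excluding algebraic numbers handles the finitely many remaining $n$. ∎

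**Lemma 2.**

*(i) There is $c_0>0$ such that, for $n\le L\le\infty$, the $i$-th coordinate of $S_{<L}$ lies in any given interval of length $\lambda_i^n$ with probability at most $e^{-c_0n}$.*

*(ii) If the gates are generic and $A$ is a union of $s\ge1$ residue classes modulo $q$, then*
$$H_n(S(A))=n\min\{\chi,(s/q)\log2\}+o(n).$$

*Proof.* (i) Choose $q$ with $\max_i\lambda_i^q\le1/3$, and condition on the inputs whose lags are not multiples of $q$. Two sequences that first differ at lag $qj$ give values at least $\lambda_i^{qj}$ apart. The interval therefore fixes every $X_{qj}$ with $qj<n$.

(ii) The upper bound follows by counting boxes. For the lower bound, order the $\chi_i$ increasingly and put $\eta=(s/q)\log2$. Let $j$ be least with $\sum_{i\le j}\chi_i\ge\eta$, or $j=d$ if there is no such index. Apply Fact 1 to the first $j$ coordinates, with linear part $\Lambda^q$ and $2^s$ maps. Their entropy in cubes of side $\lambda_j^n$ is
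$$n\sum_{i\le j}(\chi_j-\chi_i)+n\min\{\chi,\eta\}+o(n).$$
A box of level $n$ meets $O\big(\exp(n\sum_{i\le j}(\chi_j-\chi_i))\big)$ such cubes. Subtracting the logarithm of this number gives the claim. ∎

The same cube count shows, without genericity, that $\dim\mu=d$ implies $H_n(S)\ge\chi n-o(n)$. Consequently,
$$\chi>\log2\quad\Longrightarrow\quad\dim\mu<d.\tag{3}$$

## Appendix B. What the state retains

### B.1 Decoding below the threshold

**Lemma 3.** *If the gates are generic and $\chi>\log2$, then $\sum_{k<n}\rho(X_k\mid Y_n)=n-o(n)$.*

*Proof.* Discarding coordinates can only decrease $\rho$, so we may assume $\chi_J\le\log2$ for every proper subset $J$. By Fact 1 and Lemma 2, Fact 2 then applies with $\kappa=\log2$.

Let $X'$ be a conditionally independent copy of $X$ given $Y_n$, and use primes for quantities built from it. Put $D_k=X_k-X'_k$ and
$$p_k=\mathbb P(D_k\ne0)=\tfrac12\big(1-\rho(X_k\mid Y_n)\big).$$
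We must show that the average of the $p_k$ tends to zero. Define
$$\mathcal P_k=(X_{<k},X'_{<k}),\qquad \Delta_k=\Lambda^{-k}\sum_{j<k}D_jv_j,$$
so that $\Delta_k$ is a function of $\mathcal P_k$. Since $\|\Lambda^{-n}(S-S')\|_\infty\le1$,
$$T'_k=T_k+\Delta_k+\Lambda^{n-k}O(1)\qquad(k\le n).\tag{4}$$
In particular, the $\Delta_k$ are uniformly bounded. Fix a block length $M$, let $B_k=(X_k,\dots,X_{k+M-1})$, and write $\operatorname{avg}$ for the average over $0\le k\le n-M$.

*Step 1: $B_k$ is nearly independent of $\Delta_k$.* The block $B'_k$ determines $[T'_k]_M$ up to $O(1)$ choices. Hence
$$H(B'_k\mid[T'_k]_M)=M\log2-H_M(S)+O(1)=o(M).$$
By (4), the pair $(B_k,\mathcal P_k)$ also determines $[T'_k]_M$ up to $O(1)$ choices. Therefore $H(B'_k\mid B_k,\mathcal P_k)=o(M)$, uniformly in $k$ and $n$. It follows that
$$H(\mathcal P_{k+M})-H(\mathcal P_k)\le H(B_k\mid\mathcal P_k)+o(M)\le M\log2-I(B_k;\Delta_k)+o(M).$$
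The left side telescopes when summed over $k$. Since $k\log2\le H(\mathcal P_k)\le2k\log2$, its average is at least $M\log2-O(M^2/n)$. Thus
$$\limsup_{n\to\infty}\ \operatorname{avg} I(B_k;\Delta_k)=o(M)\qquad(M\to\infty).\tag{5}$$

*Step 2: $\Delta_k$ has little entropy.* Fix a small $\varepsilon>0$ and take $\delta$ from Fact 2. Suppose that $I(B_k;\Delta_k)\le\varepsilon'M$. Apply Fact 4 conditionally on $\Delta_k$. This gives a uniform block $\tilde B$, independent of $\Delta_k$, whose expected Hamming distance from $B_k$ is at most $M\sqrt{\varepsilon'/2}$. For $\varepsilon'$ small in terms of $\delta$, subadditivity and concavity of entropy give $H(\tilde B-B_k)\le\delta M/2$.

Extend $\tilde B$ by fresh signs to form $\tilde S\sim\mu$, independent of $\Delta_k$. By (4), the pair $(B'_k,\tilde B-B_k)$ determines $[\tilde S+\Delta_k]_M$ up to $O(1)$ choices. So
$$H_M(\tilde S+\Delta_k)\le M\log2+\delta M/2+O(1).$$
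For large $M$, Fact 2 now forces $H_M(\Delta_k)\le\varepsilon M$. We always have $H_M(\Delta_k)=O(M)$, so (5) and Markov's inequality yield
$$\limsup_{n\to\infty}\ \operatorname{avg}H_M(\Delta_k)=o(M).\tag{6}$$

*Step 3: disagreements create entropy.* Choose an integer $b\ge1$ with $\lambda_1^b<c$, where $c$ is the genericity constant, and let $M=bm$. We have
$$\Lambda^m\Delta_{k+m}-\Delta_k=\sum_{j<m}D_{k+j}v_j .$$
The boxes $[\Delta_k]_M$ and $[\Delta_{k+m}]_M$ confine the first coordinate of this sum to an interval of length $2\lambda_1^M<2c^m$. By genericity, they determine $(D_k,\dots,D_{k+m-1})$.

A nonzero $D_j$ reveals $X_j$, so $I(X_j;D_j)\ge p_j\log2$. By (2),
$$H_M(\Delta_k)+H_M(\Delta_{k+m})\ge H(D_k,\dots,D_{k+m-1})\ge\log2\sum_{j=k}^{k+m-1}p_j .$$
Averaging and using (6) gives $m\limsup_n\frac1n\sum_{k<n}p_k=o(m)$. Letting $m\to\infty$ completes the proof. ∎

### B.2 Deficient dimension

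**Lemma 4.** *If $\dim\mu<d$, there is $\delta>0$ such that $\sum_{k<n}\rho(X_k\mid Y_n)\ge\delta n-o(n)$.*

*Proof.* Pass to a minimal set $J$ with $\dim\pi_J\mu<|J|$, so that Fact 2 applies. Let $\mathsf h$ denote differential entropy. For bounded $Z$ independent of $U$,
$$\mathsf h(\Lambda^{-n}Z+U)=\int_{[0,1]^d}H(\lfloor\Lambda^{-n}Z+u\rfloor)\,du=H_n(Z)+O(1).$$
Let $\tilde X$ be an independent copy of $X$, and put $\zeta_k=\tilde X_k\Lambda^{-n}v_k$. Lemma 2(i) gives $H_n(S_{<n})\ge c_0n$. Hence, by Fact 2,
$$\delta n-o(n)\le\mathsf h\Big(Y_n+\sum_{k<n}\zeta_k\Big)-\mathsf h(Y_n)=\sum_{k<n}I(\tilde X_k;\,Y_n+\zeta_0+\dots+\zeta_k).$$
In the $k$-th term, remove the independent summands $\zeta_0,\dots,\zeta_{k-1}$ and $X_k\Lambda^{-n}v_k$. This can only increase the information, and the remaining pair has the law of $(X_k,Y_n)$. The term is thus at most $I(X_k;Y_n)\le\rho(X_k\mid Y_n)$. ∎

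### B.3 Forgetting above the threshold

**Lemma 5.** *Let $\chi<\log2$, and choose $q$ with $(1-2/q)\log2>\chi$.*

*(i) For generic gates and each residue class $A$ modulo $q$, we have $I(X_A;[S]_n)=o(n)$.*

*(ii) For almost all such gates, $\rho(X_k\mid S)$ decays exponentially in $k$.*

*Proof.* (i) The information equals $H_n(S)-H_n(S(A^c))+O(1)$, which is $o(n)$ by Lemma 2.

(ii) Let $A$ be the class of $k$, and let $A'$ be another class. Write $S=S(A)+V+W$ with $V=S(A')$. We may assume that the gates are generic. By Fact 3, we may also assume that the law $\mu_V$ of $V$ has Fourier decay of order $\alpha>0$; its support lies in no hyperplane because the gates are distinct.

Let $\nu$ be the law of $V+W$. We claim that it has a density satisfying
$$\|\nu-\nu(\cdot-z)\|_1=O(|z|^\beta)\quad\text{for some }\beta>0.\tag{7}$$
This suffices, because $\rho(X_k\mid S)\le\mathbb E\,|\mathbb E[X_k\mid S]|\le\|\nu-\nu(\cdot-2v_k)\|_1$ and there are only $q$ classes.

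Fix $\varepsilon>0$. For a large multiple $m$ of $q$, write $W=\sum_{j\ge0}\Lambda^{jm}W_j$ with independent, identically distributed blocks $W_j$. Lemma 2 gives $H_m(W_0)\ge(\chi-\varepsilon)m$. Let $p$ be the probability mass function of $[W_0]_m$, and let $Q$ be a box of level $n=sm$.

For $j<s$, given $W_0,\dots,W_{j-1}$, the event $W\in Q$ restricts $[W_j]_m$ to at most $C$ values, with $C$ independent of $m$. Successive conditioning gives
$$\mathbb E\Big[\mathbf 1_{W\in Q}\prod_{j<s}p([W_j]_m)^{-1}\Big]\le C^s.$$
By Hoeffding's inequality, $\prod_{j<s}p([W_j]_m)\le e^{-(\chi-2\varepsilon)n}$ outside an event of probability at most $e^{-c_1n}$. Take $m$ so large that $C\le e^{\varepsilon m}$. The law of $W$ then splits into a measure $\omega$ and a remainder of mass at most $e^{-c_1n}$, where $\omega(Q)\le e^{-(\chi-3\varepsilon)n}$ for every box $Q$ of level $n$.

Let $(\Phi_j)_{j\ge0}$ be smooth Littlewood–Paley kernels at frequencies of order $2^j$. For each $j$, use the least multiple $n$ of $m$ with $\max_i\lambda_i^n\le2^{-j}$. A cube of side $2^{-j}$ then has $\omega$-mass $O(2^{-jd}e^{3\varepsilon n})$. Hence $\|\omega*\Phi_j\|_\infty=O(e^{3\varepsilon n})$, while $\|\omega*\Phi_j\|_1=O(1)$. By Plancherel's theorem,
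$$\|\mu_V*\omega*\Phi_j\|_2=O(2^{-\alpha j}e^{3\varepsilon n/2})=O(2^{-\alpha j/2}),$$
provided $\varepsilon$ was chosen small enough.

To bound the $L^1$ norm, use Cauchy–Schwarz on a fixed large ball and the rapid decay of $\Phi_j$ outside it. Adding the remainder gives $\|\nu*\Phi_j\|_1=O(2^{-\beta j})$ for some $\beta\in(0,1)$. By Bernstein's inequality, translation by $z$ changes $\nu*\Phi_j$ by $O(2^{-\beta j}\min\{1,2^j|z|\})$ in $L^1$. Summing over $j$ proves (7). ∎

## Appendix C. What the Gaussian process extracts

### C.1 Learning from one trajectory

The next lemma is a leave-block-out version of the stability argument of Bousquet and Elisseeff (2002) and Zhang (2003). Fix a lag $k$ and deterministic hyperparameters. Let $\mathcal R(g)=\mathbb E_X(X_k-g(\phi(X)))^2$, and let $\|\cdot\|_K$ be the reproducing kernel Hilbert space norm.

**Lemma 6.** *For every $g$ in this space,*
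$$\mathbb E\,\mathcal R(f_k)\le(1+4L/\sigma^2)^2\big(\mathcal R(g)+\sigma^2\|g\|_K^2/N\big).$$

*Proof.* Write $f=f_k$, $e_t=y_t-f(h_t)$, and $K_t=K(\cdot,h_t)$. Since $f$ minimizes $\sum_te_t^2+\sigma^2\|f\|_K^2$,
$$\mathbb E\,\tfrac1N\textstyle\sum_te_t^2\le\mathcal R(g)+\sigma^2\|g\|_K^2/N.$$
Let $f^{-t}$ be the fit without the examples $s$ with $|s-t|<L$. It is independent of window $t$. The normal equations give
$$\Big(\sigma^2I+\sum_{|s-t|\ge L}K_s\otimes K_s\Big)(f-f^{-t})=\sum_{|s-t|<L}e_sK_s .$$
Hence $\|f-f^{-t}\|_\infty\le\delta_t:=\sigma^{-2}\sum_{|s-t|<L}|e_s|$. Two triangle inequalities in $L^2$ yield
$$\sqrt{\mathbb E\,\mathcal R(f)}\le\|y_t-f^{-t}(h_t)\|_2+\|\delta_t\|_2\le\|e_t\|_2+2\|\delta_t\|_2 .$$
Take the root mean square over $t$, and use $\sum_t\delta_t^2\le(2L/\sigma^2)^2\sum_te_t^2$. ∎

**Lemma 7.** *Fix $\varepsilon>0$ and use the embedding $\phi_\lambda$. Uniformly in $k<L$ and $0\le n\le(1-\varepsilon)\log_2N$, the choice $\ell_{k,i}=\sqrt2\,\lambda_i^n/L$, $\sigma_k=L$ gives $\mathbb E\,r_k\ge\rho(X_k\mid Y_n)-o(1)$.*

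*Proof.* Let $u(y)=\mathbb E[X_k\mid Y_n=y]$ on the support of $Y_n$, and $u=0$ elsewhere. Put $u_1(z)=\mathbb E\,u(z+U)$. This function is bounded by one, is $O(1)$-Lipschitz, and has support of volume $O(2^n)$. By Jensen's inequality,
$$\mathbb E\big(X_k-u_1(\Lambda^{-n}S)\big)^2\le1-\rho(X_k\mid Y_n).$$

Outside a bounded interval containing all possible cell states, redefine each coordinate of $\psi$ so that it is a bi-Lipschitz bijection of $\mathbb R$. The map $\Psi(z)=\Lambda^{-n}\psi(\Lambda^nz)$ is then bi-Lipschitz, uniformly in $n$. So $u_2=u_1\circ\Psi^{-1}$ is $O(1)$-Lipschitz, with $\|u_2\|_2^2=O(2^n)$.

Let $\gamma$ be the centered Gaussian density with covariance $L^{-2}I$, and put $g(h)=(u_2*\gamma)(\Lambda^{-n}h)$. As $L-n\to\infty$, we have $g(\phi_\lambda(X))=u_1(\Lambda^{-n}S)+o(1)$ uniformly. In the coordinates $z=\Lambda^{-n}h$, the kernel equals
$$(4\pi/L^2)^{d/2}\int\gamma(z-y)\gamma(z'-y)\,dy .$$
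Therefore $\|g\|_K^2=O(L^d2^n)$. Lemma 6 finishes the proof, since $L^{d+2}2^n/N\to0$. ∎

### C.2 Short descriptions of the predictions

Now fix any training set and any admissible hyperparameters. All estimates below are uniform over these choices. The coefficients of $f_k$ satisfy $\|\alpha\|_1\le N/\sigma_k^2\le N^{1+a}$. Put $R=\sqrt{2\log(N^{1+a}L)}$. Then
$$|f_k(h)|\le1/L\quad\text{if for every }t\text{ there is }i\text{ with }|h_i-h_{t,i}|\ge R\ell_{k,i}.\tag{8}$$

Say that a variable $Z$ *describes* a set $A$ of lags if it determines each $f_k(\phi(X))$ with $k\in A$, clipped to $[-1,1]$, to within $O(1/L)$. Clipping cannot increase the error, so in this case $r_k\le\rho(X_k\mid Z)+O(1/L)$. By (2),
$$\sum_{k\in A}r_k\le2I(X_A;Z)+O(1).\tag{9}$$

Call $f_k$ *simple* on an axis-parallel box if $|f_k|\le1/L$ there, or if the sides of the box have lengths at most $2R\ell_{k,i}$. Sides of length zero are allowed.

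**Lemma 8.** *On any box there is a map with $N^{o(1)}$ values that determines the clipped values of all simple $f_k$ to within $2/L$.*

*Proof.* We approximate each simple $f_k$ by a polynomial $P_k$. In the first case, take $P_k=0$. In the second, discard the centers that are at least $R\ell_{k,i}$ from the box in some coordinate $i$. Each remaining kernel is $e^{-u}$, where $u$ is a quadratic with $0\le u\le9dR^2/2$ on the box.

The Taylor series of $e^{-u}$, cut after $D=\lceil34dR^2\rceil$ terms, has error at most $(eu/D)^D\le e^{-R^2/2}$. So $f_k$ is within $1/L$ of a polynomial $P_k$ of degree at most $2D$. Record the signs of $P_k-j/L$ for all these $k$ and all integers $|j|\le L$. By Fact 5 there are $(CL^2R^2)^d=N^{o(1)}$ possibilities. ∎

*Proof of Proposition 1.* Cut the $i$-th axis at all points $h_{t,i}\pm R\ell_{k,i}$. This produces at most $(2NL+1)^d$ boxes, and by (8) every $f_k$ is simple on each of them. Let $Z_*$ record the box containing $\phi(X)$ and the value of the map from Lemma 8. It describes all lags and takes at most $N^{d+o(1)}$ values. Apply (9). ∎

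*Proof of Proposition 2.* By genericity, the $2^L$ windows have distinct embeddings. Choose lengthscales so small that the Gram matrix of these embeddings is at least $I/2$. Each $X_k$ then has an exact interpolant $g$ with $\|g\|_K^2\le2^{L+1}$. Lemma 6, which does not use (1), gives $\mathbb E\,r_k\to1$ uniformly in $k$ when $\sigma=L$. ∎

## Appendix D. Capacity results

**Theorem 1.** *Assume (1), and let the gates be generic.*

*(a) Suppose $\prod_i\lambda_i<1/2$, and fix $\varepsilon\in(0,1)$. Some deterministic hyperparameters give $\mathbb E\,r_k\to1$ uniformly for $k\le(1-\varepsilon)\log_2N$. All admissible hyperparameters give*
$$\sum_{k\ge(1+\varepsilon)\log_2N}r_k=o(\log N),$$
*uniformly. Hence $\mathrm{MC}_N(\phi_\lambda)=(1+o(1))\log_2N$.*

*(b) Suppose $\prod_i\lambda_i>1/2$. Then $\mathrm{MC}_N(\phi_\lambda)=o(\log N)$. For Lebesgue-almost every such $\lambda$, it is $O(1)$.*

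*Proof.*

**Lower bound in (a).** Let $n=\lfloor(1-\varepsilon/2)\log_2N\rfloor$. By Lemma 3, some $k_*\in[(1-\varepsilon)\log_2N,\,n)$ has $\rho(X_{k_*}\mid Y_n)=1-o(1)$. For $0\le j\le k_*$, stationarity gives
$$\rho(X_{k_*-j}\mid Y_{n-j})=\rho(X_{k_*}\mid Y_n,X_{<j})\ge\rho(X_{k_*}\mid Y_n).$$
Apply Lemma 7 to lag $k_*-j$ at level $n-j$.

**Very small lengthscales.** By Lemma 2(i) and (1), there is a constant $C_1$ such that each coordinate of $\phi_\lambda(X)$ lies in any given interval of length $2RN^{-C_1}$ with probability at most $N^{-2}$. If some $\ell_{k,i}<N^{-C_1}$, then (8) gives $\mathbb P(|f_k|>1/L)\le1/N$. Since $1-(X_k-f_k)^2\le\min\{1,2|f_k|\}$, this implies $r_k\le3/L$. Such lags contribute at most $3$ in total, and we discard them.

For the remaining lags, $f_k\circ\psi$ is $N^{O(1)}$-Lipschitz. Let $n'=\lceil C_2\log N\rceil$, where $C_2$ is a large constant. Replacing $S_{<L}$ by $S$ changes the prediction by $O(1/L)$. So does rounding any coordinate $i$ of $S$ to a multiple of $\lambda_i^{n'}$.

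**Part (b).** The variable $[S]_{n'}$ describes all remaining lags. Applying (9) and Lemma 5(i) to each residue class gives $o(\log N)$. Moreover, $r_k\le\rho(X_k\mid S)+O(1/L)$, and by Lemma 5(ii) the sum of these bounds is $O(1)$ for almost every $\lambda$.

**Upper bound in (a).** Now let $n=\lceil(1+\varepsilon)\log_2N\rceil<n'$. Group the remaining lags $k\ge n$ according to the set $J=\{i:\ell_{k,i}<\lambda_i^n\}$. There are $2^d$ groups, so it suffices to show that each contributes $o(\log N)$.

*Case $\chi_J\ge\log2$.* Let $E$ be the event that some training point satisfies $|\phi_\lambda(X)_i-h_{t,i}|\le R\lambda_i^n$ for all $i\in J$. The variable $[\pi_JS]_n$ takes $O(NR^d)$ values on $E$, and $O(2^n)$ values in total. By Lemma 2(ii),
$$n\log2-o(n)\le H_n(\pi_JS)\le\mathbb P(E)\log N+(1-\mathbb P(E))\,n\log2+o(n).$$
Hence $\mathbb P(E)=o(1)$. Outside $E$, every prediction in the group has size at most $1/L$, by (8). The group is therefore described by the variable that equals $Z_*$ on $E$ and a blank symbol elsewhere. Its entropy is at most $\log2+\mathbb P(E)\,O(\log N)=o(\log N)$, and (9) applies.

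*Case $\chi_J<\log2$.* Let $Z=(X_{<n},[\pi_JS]_{n'})$. Form $\hat S$ by rounding the coordinates $i\in J$ of $S$ down to multiples of $\lambda_i^{n'}$. Given $Z$, the point $\psi(\hat S)$ lies in a box whose sides have length zero for $i\in J$ and length $O(\lambda_i^n)$ for $i\notin J$. Since $R\to\infty$, every $f_k$ in the group is simple on this box. Lemma 8 supplies a variable $Z'$ with $N^{o(1)}$ values such that $(Z,Z')$ describes the group.

Take $q$ from Lemma 5 for the gates in $J$, and let $A$ be the part of a residue class modulo $q$ that lies in $[n,\infty)$. The pair $(X_{<n},[\pi_JT_n]_{n'-n})$ determines $Z$ up to $O(1)$ choices. Also, $X_{<n}$ is independent of $(X_A,T_n)$. Thus
$$I(X_A;Z,Z')\le I\big(X_A;[\pi_JT_n]_{n'-n}\big)+H(Z')+O(1)=o(\log N)$$
by Lemma 5(i); the first term vanishes if $J$ is empty. Applying (9) to each of the $q$ classes completes the proof. ∎

**Theorem 2.** *Assume (1), and let the gates be distinct. If $\dim\mu<d$, then $\mathrm{MC}_N(\phi_\lambda)=\Theta(\log N)$. The hypothesis holds if $\prod_i\lambda_i<1/2$, or if some $1/\lambda_i$ is a Pisot number in $(1,2)$.*

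*Proof.* Proposition 1 gives the upper bound. Lemmas 4 and 7 with $n=\lfloor\frac12\log_2N\rfloor$ give the lower bound. The first sufficient condition is (3). Under the second, the $i$-th marginal of $\mu$ has dimension less than one (Erdős, 1939; Garsia, 1963), so $\dim\mu<d$ by subadditivity of entropy. ∎
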